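\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\mix}[2]{[\,#1\mid #2\,]}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Online Unconstrained Submodular Maximization\\ with Polylogarithmic Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online unconstrained submodular maximization, an algorithm repeatedly announces a distribution over subsets of $[n]$, and an adversary responds with a nonnegative submodular function. Roughgarden and Wang attain the optimal approximation factor $\frac12$ by flipping $n$ coins in every round. We ask how much of this randomness is needed. We give a polynomial-time no-$\frac12$-regret algorithm that uses $\mathrm{polylog}(n)$ random bits per round, for every time horizon and against adaptive adversaries. The factor is exactly $\frac12$. We also show that $\Omega(\log n)$ bits are necessary in the value oracle model.

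A pseudorandom generator with $b$ bits of seed must have error $\Omega(1/b)$ on some submodular function, which is too much for this purpose. Our main tool is a sampler with a different guarantee. Up to an inverse polynomial term, its error is a small fraction of the function's local failure to be affine on each side of a bipartition. This holds for every bipartition at once.
\end{abstract}

\section{Introduction}

This paper concerns the role of \emph{randomness} in \emph{online unconstrained submodular maximization (online USM)}.

\paragraph{Online USM.}
A function $f:2^{[n]}\to\mathbb{R}_+$ is \emph{submodular} if $f(S)+f(S')\ge f(S\cup S')+f(S\cap S')$ for all $S,S'$. We use the protocol of \citet{RW18}. In each round $t=1,\dots,T$:
\begin{itemize}
\item the algorithm announces a distribution $\pi^t$ over subsets of $[n]$;
\item the adversary, knowing $\pi^t$ and all earlier play, selects a submodular $f^t:2^{[n]}\to[0,1]$;
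\item a set $S^t\sim\pi^t$ is drawn, and the algorithm earns $f^t(S^t)$ and gains access to $f^t$.
\end{itemize}
Let $\OPT=\max_O\sum_t f^t(O)$. The \emph{$\frac12$-regret} is $\frac12\OPT-\sum_t f^t(S^t)$. We call an algorithm \emph{no-$\frac12$-regret} if the expectation of this quantity is at most $\mathrm{poly}(n)\,T^c$ for some $c<1$. Roughgarden and Wang give a polynomial-time algorithm with this property. No larger constant is attainable with polynomially many value queries \citep{FMV11}.

\paragraph{Randomness.}
Their framework is deterministic except for its $n$ subroutines, each of which flips a biased coin in every round. Some randomness is unavoidable, since the adversary can answer a single set $S^t$ with the submodular function that is $0$ at $S^t$ and $1$ elsewhere. Say that an algorithm \emph{uses $b$ bits per round} if every $\pi^t$ is uniform on a list of $2^b$ sets, and the algorithm flips at most $b$ further private coins per round. The list may have repetitions, and is given by a procedure that computes a set from its index. Our question is:
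\begin{itemize}
\item[] \emph{How many random bits per round does an efficient no-$\frac12$-regret algorithm need?}
\end{itemize}
We determine the answer up to a polynomial (Corollary~\ref{cor:main} and Theorem~\ref{thm:lower}):
\begin{itemize}
\item[] \emph{$\mathrm{polylog}(n)$ bits suffice, and $\Omega(\log n)$ bits are necessary in the value oracle model.}
\end{itemize}
To our knowledge, no bound of $o(n)$ bits was known. Our exponent is large and has not been optimized, and we leave open whether $O(\log n)$ bits suffice.

\paragraph{Pseudorandom generators.}
The obvious approach is to replace the $n$ coins by a generator that fools submodular functions. Any such generator with $b\ll n$ bits has error $\Omega(1/b)$ (Proposition~\ref{prop:prg}), and this error is charged in every round. It cannot be absorbed by starting from a better ratio, because beating $\frac12$ by $\epsilon$ takes $e^{\Omega(\epsilon^2n)}$ queries \citep{FMV11}. A black-box use of a generator therefore needs $n^{\Omega(1)}$ bits to preserve the factor $\frac12$. We instead arrange for the error to be large only on functions for which the $\frac12$-approximation has room to spare.

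\subsection{Related Work}

The algorithm of \citet{RW18} is an online version of the double greedy algorithm of \citet{BFNS15}, and has $\frac12$-regret $O(n\sqrt T)$. \citet{HLS20} improved this to $O(\sqrt{nT})$, also with one coin per element per round. Our bound is $O(n^2\sqrt T)$, so we give up a polynomial factor in regret for an exponential saving in randomness.

\citet{BF16} derandomized offline double greedy by maintaining a distribution of small support. That distribution depends on the function, whereas $\pi^t$ is announced before the function is chosen. Families of sets that do not depend on the function were studied by \citet{CUV26}. The closest work to ours is that of \citet{AUV26}. For every fixed $\epsilon$, they give a distribution with polynomial support that approximates the uniform expectation of every nonnegative submodular function, and a universal family with ratio $\frac14-\epsilon$. A guarantee of this kind is subject to the barrier above.

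We borrow two ideas directly. Lemma~\ref{lem:path} is the ``three-line inequality'' of \citet{EN26}, which is related to inequalities of \citet{LLV20} and \citet{RW18}. We run their calculation along more general paths and keep a term that it discards. The outer loop of our sampler is the polarizing random walk of \citet{CHHL19}. Our analysis of it does not use Fourier tail bounds, and averages over many nearly orthogonal directions in the spirit of Gaussian comparison \citep{S62}.

\subsection{Our Techniques}

The argument has three phases. The first (Theorem~\ref{thm:reduction}) reduces online USM to a rounding problem in which the function is not known.

The second (Theorem~\ref{thm:sampler}) builds the sampler. The standard tight example for the factor $\frac12$ is a cut function between the optimal set $O$ and its complement. Such a function is affine on each side, so pairwise independence fools it exactly. We show that our sampler's error is an arbitrarily small multiple of the curvature \emph{within} the two sides, up to a negligible term. Curvature \emph{across} the sides costs nothing, although the sampler does not know $O$.

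The third (Theorem~\ref{thm:rounding}) is a stability theorem for double greedy: the slack in its analysis controls the curvature within the sides. This control holds only at points displaced toward $O$, and the algorithm cannot play there. We transfer the estimate back to the algorithm's own distribution at the price of terms that are linear in $O$. Online gradient ascent then removes those terms.

\subsection{Organization}

Section~\ref{s:framework} gives the reduction. Section~\ref{s:sampler} describes the sampler and states the main result. Appendices~\ref{a:sampler} and~\ref{a:rounding} contain the second and third phases, and Appendix~\ref{a:lower} contains the lower bounds.

\section{A Low-Randomness Framework}\label{s:framework}

Products and powers of vectors are taken coordinatewise, and $B(q,r)$ is the $\ell_\infty$ ball of radius $r$ around $q$. By adding dummy elements, we may assume that $n$ exceeds any fixed constant.

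\subsection{The Oblivious Rounding Subproblem}

A \emph{rounding scheme} receives a vector $x\in[0,1]^n$ but no function. It produces a random set $S$ and a random \emph{probe} $(c,R)$, where $R\subseteq[n]$ and $c\in\mathbb{R}^n$ has $\|c\|_\infty=O(1)$. For a function $f$, define
\[
\hat g_i(f)=c_i\big(f(R\cup\{i\})-f(R\setminus\{i\})\big),\qquad g(f)=\E\,\hat g(f).
\]
The scheme has \emph{error $\eta$} if, for all $x$, all nonnegative submodular $f$ and all $O\subseteq[n]$,
\begin{equation}\label{eq:scheme}
f(O)+\tfrac12f(\emptyset)\le 2\,\E f(S)+\ip{g(f)}{\one_O-x}+\eta\max f .
\end{equation}

\begin{theorem}\label{thm:reduction}
Suppose that a polynomial-time rounding scheme has error at most $1/(16n)$, and uses $b$ bits for $S$ and at most $nb$ bits for the probe. Then there is a polynomial-time algorithm for online USM that uses $O(b+\log n)$ bits per round and has expected $\frac12$-regret $O(n^2\sqrt T)$.
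\end{theorem}

\begin{proof}
The claim is trivial for $T<n$. Otherwise, pad $T$ to a multiple of $n$ with zero functions, and divide time into blocks of $n$ rounds. Let $f^t_0=f^t$, and let $f^t_a(S)=f^t(S\cup\{a\})$ for $a\in[n]$.

We run one learner for each $a\in\{0,\dots,n\}$. Learner $a$ holds a vector $x_a\in[0,1]^n$ that is fixed within each block. It proposes the set obtained by rounding $x_a$, with $a$ added if $a\ne0$. During a block we collect $nb$ private bits. At the end of the block, each learner uses these bits to draw a probe and computes $\hat G_a=\sum_{t}\hat g(f^t_a)$, summed over the block. It then adds $\hat G_a/\sqrt{nT}$ to $x_a$ and clips to $[0,1]^n$.

A multiplicative weights algorithm chooses among the learners. Its probabilities are rounded to $O(\log n)$ bits, with total variation error at most $1/(32n)$. Its reward for learner $a$ is the value of $f^t$ on a fresh sample of that learner's proposal, and all learners share the $b$ bits used for these samples. In total, the algorithm uses $O(b+\log n)$ bits per round.

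We first bound the linear terms. Since $\|\hat G_a\|_\infty=O(n)$, gradient ascent has regret $O(\sqrt{nT})$ in each coordinate against the vectors $\hat G_a$ \citep{Z03}. Let $G_a=\sum_t g(f_a^t)$, summed over the same block. The probe bits of a block do not affect play until that block has ended. Hence the sums over blocks of $(G_a-\hat G_a)_i$ and of $(G_a-\hat G_a)_i\,x_{a,i}$ are martingales with $T/n$ increments of size $O(n)$. Azuma's inequality and a union bound over $a$ and $i$ give
\[
\E\,\mathcal R=O\big(n^{3/2}\sqrt{T\log n}\big),\qquad\text{where }\ \mathcal R=\max_{a,O}\sum_t\ip{g(f_a^t)}{\one_O-x^t_a}.
\]

Now fix a run and an optimal set $O$. If $O\neq\emptyset$, then $f^t(O)\le\sum_{a\in O}f^t(\{a\})$. So there is an $a$ with $f^t_a(O)=f^t(O)$ for all $t$ and $\sum_tf^t_a(\emptyset)\ge\OPT/n$. If $O=\emptyset$, then $a=0$ has these properties. A uniformly random set earns at least $\frac14\max f^t$ in expectation \citep{FMV11}, so $\sum_t\max f^t\le4\,\OPT$.

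Let $V_a$ be the sum over rounds of the conditional expected value of learner $a$'s proposal. Summing \eqref{eq:scheme} gives
\[
\Big(1+\frac1{2n}\Big)\OPT\le2\max_aV_a+\mathcal R+\frac{\OPT}{4n}.
\]
Multiplicative weights earns at least $\E\max_aV_a-O(\sqrt{T\log n})$, by its regret bound \citep{CL06} and Azuma's inequality. Rounding its probabilities costs at most $\OPT/(8n)$. The terms in $\OPT/n$ cancel, and the theorem follows.
\end{proof}

\section{A No-$\frac12$-Regret Algorithm with Polylogarithmic Randomness}\label{s:sampler}

Call $F:[0,1]^n\to[0,1]$ \emph{admissible} if it is multilinear and $\partial_{ij}F\le0$ for all $i,j$. These are the multilinear extensions of submodular functions with values in $[0,1]$. Given $O\subseteq[n]$, the two \emph{sides} are $O$ and its complement. We say that $F$ is \emph{$\Lambda$-biaffine} on a box if, whenever the coordinates of either side are fixed within the box, $F$ is within $\Lambda$ of an affine function of the other side, uniformly on the box.

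Let $\chi\in\{\pm1\}^n$ be a vector of pairwise independent signs such that $\chi$ and $-\chi$ have the same distribution. A random affine function over $\mathbb F_2$ gives such a vector from $\lceil\log_2n\rceil+1$ bits. Given $\epsilon,r\in(0,\frac14)$, let $L=\lceil C\ln(n/(\epsilon r))\rceil$ for a large constant $C$, and set
\[
\gamma=\frac r{2L},\quad P=\Big\lceil\frac{2048L^2}{\gamma^2}\Big\rceil,\quad \rho=\frac{\epsilon}{4608P},\quad K=\Big\lceil\frac L{\rho^4}\Big\rceil,\quad \delta=\frac1{12K},\quad m=\Big\lfloor\frac1{32L\delta^2}\Big\rfloor .
\]

\begin{center}
\fbox{\parbox{0.88\textwidth}{
\textbf{Sampler}, on input $p\in[\frac14,\frac34]^n$.\\[2pt]
Set $z\leftarrow p$. Repeat the following \emph{phase} $P$ times:\\
\hspace*{1.5em}1. Set $u\leftarrow0$.\\
\hspace*{1.5em}2. Repeat $m$ times: if $\|u\|_\infty\le\frac14$, draw a fresh $\chi$ and set $u\leftarrow u+\delta\chi$.\\
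\hspace*{1.5em}3. Set $z\leftarrow z+\gamma\min(z,\one-z)\,u$.\\
Output $\xi=z$ and $S=\{i:\xi_i\ge\frac12\}$.}}
\end{center}

\begin{theorem}\label{thm:sampler}
The sampler satisfies $\E\min(\xi_i,1-\xi_i)\le n^{-6}$ for all $i$. If $F$ is admissible and is $\Lambda$-biaffine on $B(p,r)$ with respect to some $O$, then
\[
|\E F(\xi)-F(p)|\le\epsilon\Lambda+n^{-6}.
\]
\end{theorem}

\begin{theorem}\label{thm:rounding}
Run the sampler on $p=\frac14\one+\frac12x$, with a suitable constant $r$ and $\epsilon=\Theta(1/\log n)$. Its output $S$, together with a probe that uses one run of the sampler and $O(n\log n)$ further bits, is a polynomial-time rounding scheme with error $O(n^{-3})$.
\end{theorem}

The proofs are in Appendices~\ref{a:sampler} and~\ref{a:rounding}.

\begin{corollary}\label{cor:main}
There is a polynomial-time algorithm for online USM that uses $\mathrm{polylog}(n)$ random bits per round and has expected $\frac12$-regret $O(n^2\sqrt T)$ against every adaptive adversary.
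\end{corollary}

\begin{proof}
With the parameters of Theorem~\ref{thm:rounding}, the sampler uses $O(Pm\log n)=O(\log^{46}n)$ bits. Apply Theorem~\ref{thm:reduction}.
\end{proof}

\appendix

\section{Proof of Theorem~\ref{thm:sampler}}\label{a:sampler}

Fix $O$. Write $\mix{a}{b}$ for the vector that equals $a$ on $O$ and $b$ elsewhere. We use the following facts about an admissible $F$, here and in Appendix~\ref{a:rounding}.
\begin{enumerate}
\item[(F1)] The gradient is coordinatewise nonincreasing, so $F$ is concave along nonnegative directions.
\item[(F2)] On a box $[a,b]$, any two gradients differ in $\ell_1$ by at most $\ip{\one}{\nabla F(a)-\nabla F(b)}$, and $F$ is within this amount of an affine function. The same holds with some coordinates frozen.
\item[(F3)] The height of a smooth concave function $\phi$ above a chord is the integral of $|\phi''|$ against a tent function. For example, $2\phi(0)-\phi(1)-\phi(-1)=\int_{-1}^1(1-|s|)\,|\phi''(s)|\,ds$.
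\item[(F4)] Call a map $U$ from the cube to itself \emph{simple} if it acts on each coordinate by an affine function with slope in $[0,1]$. If $U$ is simple, then $F\circ U$ is admissible.
\end{enumerate}

We begin with a single phase. Let $\eta_0=n^32^{-L}$.

\begin{lemma}\label{lem:phase}
Let $G:[-1,1]^n\to[0,1]$ be multilinear with $\partial_{ij}G\le0$. Suppose that $\|\nabla_AG(v)-\nabla_AG(v')\|_1\le N$ for each side $A$ and all $v,v'\in B(0,\frac34)$ that agree outside $A$. Then the vector $u$ produced in a phase satisfies
\[
|\E G(u)-G(0)|\le6\rho N+(m+2K)\eta_0 .
\]
\end{lemma}

\begin{proof}
\emph{Smoothing.} Let $H(v)=\E\,G(v+\mix{s\one}{s'\one})$, where $s,s'$ are independent and uniform on $[-\rho,\rho]$. Then $H$ is multilinear, and on $B(0,\frac12)$ its partial derivatives of every order are bounded by $1$. On this ball, the hypothesis gives
\begin{equation}\label{eq:smooth}
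|H-G|\le2\rho N,\qquad \sum_{\text{sides }A}\ \sum_{i,j\in A}|\partial_{ij}H|\le N/\rho .
\end{equation}
For the second bound, note that $\sum_{i,j\in A}|\partial_{ij}G|$ is minus the second derivative of $G$ along $\one_A$. Its average over an interval of length $2\rho$ in that direction is at most $N/(2\rho)$. Since $(K+2)\delta\le\frac14$, all points used below lie in $B(0,\frac12)$.

\emph{One step.} Fix $v$ and let $R(a,b)=\E\,H(v+\mix{a\chi}{b\chi})$. Take $|a|,|b|\le\delta$ and put $h_j=2^{-j}(a,b)$. By telescoping,
\[
R(h_0)-R(0)=\sum_{j=1}^L4^{j-1}\big(R(2h_j)-4R(h_j)+3R(0)\big)+4^L\big(R(h_L)-R(0)\big).
\]
The first and second derivatives of $R$ vanish at $0$, by pairwise independence and multilinearity. Taylor's theorem therefore bounds the last term in absolute value by $4^Ln^38^{-L}=\eta_0$.

Let $E_1$ and $E_2$ be the operators that shift the two arguments of $R$ by the two coordinates of $h_j$. Since $R(h)=R(-h)$, the $j$th bracket equals $\frac12(E_1E_2-1)^4R$ evaluated at $-2h_j$. Expand this using
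\[
E_1E_2-1=(E_1-1)E_2+(E_2-1).
\]
Each of the $16$ products has a factor $(E_1-1)^2$ or $(E_2-1)^2$. So the bracket is a combination of pure second differences inside $[-\delta,\delta]^2$, and the absolute values of its coefficients sum to at most $32$. Each pure second difference is an average of $\partial_a^2R$ or $\partial_b^2R$, multiplied by a factor of at most $4^{-j}\delta^2$. The mixed derivative $\partial_a\partial_bR$ does not appear.

Summing over $j$ gives a signed measure of total mass at most $8L\delta^2$. Hence there are a random point $(\alpha,\beta)\in[-\delta,\delta]^2$, a random side $A$ and a random weight $\lambda\in[-1,1]$ such that
\begin{equation}\label{eq:step}
R(a,b)-R(0)=8L\delta^2\,\E\Big[\lambda\sum_{i,j\in A}\chi_i\chi_j\,\partial_{ij}H\big(v+\mix{\alpha\chi}{\beta\chi}\big)\Big]\pm\eta_0 .
\end{equation}
The tuple $(\alpha,\beta,A,\lambda)$ is independent of $\chi$, and its law does not depend on $v$. By \eqref{eq:smooth}, we obtain the crude bound $|R(a,b)-R(0)|\le8L\delta^2N/\rho+\eta_0$.

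\emph{Many steps.} The crude bound is too weak to apply $m$ times. To improve it, we hide the step in \eqref{eq:step} among many steps with the same law. For $\ell=0,\dots,K$, let $(\alpha_\ell,\beta_\ell,A_\ell,\lambda_\ell,\chi^\ell)$ be independent copies of the variables in \eqref{eq:step} for $(a,b)=(\delta,\delta)$. Put
\[
J_\ell=\mix{\alpha_\ell\chi^\ell}{\beta_\ell\chi^\ell},\qquad \hat H(v)=\E\,H(v+J_1+\dots+J_K).
\]
Applying the crude bound $K$ times gives $|\hat H-H|\le K(8L\delta^2N/\rho+\eta_0)$ on $B(0,\frac14+\delta)$.

For $v\in B(0,\frac14)$, apply \eqref{eq:step} at $v+J_1+\dots+J_K$, and use the symmetry among the $K+1$ copies:
\[
\E\,\hat H(v+\delta\chi)-\hat H(v)=8L\delta^2\,\E\Big[\sum_{i\ne j}c_{ij}\,\partial_{ij}H(v+J_0+\dots+J_K)\Big]\pm\eta_0,
\]
where
\[
c_{ij}=\frac1{K+1}\sum_{\ell=0}^K\lambda_\ell\,\mathbb I[i,j\in A_\ell]\,\chi^\ell_i\chi^\ell_j .
\]
We have $c_{ij}=0$ when $i$ and $j$ are on different sides. Otherwise, $c_{ij}$ is an average of independent mean-zero variables in $[-1,1]$. By Hoeffding's lemma, $\E\max_{i\ne j}|c_{ij}|\le2\sqrt{L/K}$. Each step of the phase thus changes $\E\hat H(u)$ by at most $16L\delta^2\sqrt{L/K}\,N/\rho+\eta_0$.

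Adding the cost of passing from $G$ to $\hat H$ at both ends of the phase, we get
\[
|\E G(u)-G(0)|\le4\rho N+\frac N\rho\Big(16LK\delta^2+16Lm\delta^2\sqrt{L/K}\Big)+(m+2K)\eta_0 .
\]
Both terms in the large parentheses are at most $\rho^2$.
\end{proof}

The value of $N$ in a phase depends on the current point $z$, which may be far from $p$. We next bound it by a combination of values of $F$ at simple images of $z$, so that it can in turn be estimated by the sampler. For a side $A$, let $\mathcal U_A$ consist of the four simple maps that appear in
\[
M_A(z)=F(z)+F\big(z+\gamma(\one-2z)\one_A\big)-F\big(z-\gamma z\one_A\big)-F\big(z+\gamma(\one-z)\one_A\big).
\]
Let $M(z)=\sum_A\sum_{U\in\mathcal U_A}M_{A^c}(Uz)$. This is a signed sum of $32$ values of $F$.

\begin{lemma}\label{lem:affine}
Let $z\in[0,1]^n$ and $\nu=\gamma\min(z,\one-z)$. The function $G(v)=F(z+\nu v)$ satisfies the hypothesis of Lemma~\ref{lem:phase} with $N=12M(z)$.
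\end{lemma}

\begin{proof}
By (F1), the quantity $F(z)+F(z-a+b)-F(z-a)-F(z+b)$ is nondecreasing in the vectors $a,b\ge0$. Therefore
\[
M_A(z)\ge2F(z)-F(z+\nu\one_A)-F(z-\nu\one_A)\ge0 .
\]
Together with (F2) and (F3), this shows the following for every $z$:
\begin{equation}\label{eq:spread}
\text{on $B(0,\tfrac34)$, any two gradients of $v\mapsto F(z+\nu v\one_A)$ differ in $\ell_1$ by at most $4M_A(z)$.}
\end{equation}
For $v\in B(0,\frac34)$, put $z_v=z+\nu v\one_{A^c}$. This point agrees with $z$ on $A$, so by \eqref{eq:spread} it suffices to prove $M_A(z_v)\le3M(z)$.

Each $U\in\mathcal U_A$ fixes the coordinates in $A^c$. Applying \eqref{eq:spread} to the point $Uz$ and the side $A^c$ gives
\[
|F(Uz_v)+F(Uz_{-v})-2F(Uz)|\le3M_{A^c}(Uz).
\]
Since $M_A\ge0$, we conclude that
\[
M_A(z_v)\le M_A(z_v)+M_A(z_{-v})\le2M_A(z)+3\sum_{U\in\mathcal U_A}M_{A^c}(Uz)\le3M(z).\qedhere
\]
\end{proof}

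\begin{proof}[Proof of Theorem~\ref{thm:sampler}]
Let $z^0=p,\dots,z^P=\xi$ be the points between phases. Let $\mathcal E_j$ be the maximum of $|\E F(Uz^i)-F(Up)|$ over $i\le P$ and over compositions $U$ of at most $2j$ maps from $\mathcal U_O\cup\mathcal U_{O^c}$.

Fix such a $U$ with $j<L$, and form the function $M$ for $F\circ U$ in place of $F$. Then $\E M(z^i)\le M(p)+32\,\mathcal E_{j+1}$. The value $M(p)$ consists of eight alternating sums of $F$ over parallelograms. The corners of each parallelogram differ on only one side, and lie within $(2j+2)\gamma\le r$ of $p$. Hence $M(p)\le32\Lambda$.

Apply Lemmas~\ref{lem:phase} and~\ref{lem:affine} to $F\circ U$ in every phase. Since $6\cdot12\cdot32\,P\rho=\epsilon/2$, we obtain
\[
\mathcal E_j\le\frac\epsilon2\big(\Lambda+\mathcal E_{j+1}\big)+P(m+2K)\eta_0 .
\]
Also $\mathcal E_L\le1$. It follows that $\mathcal E_0\le\epsilon\Lambda+2P(m+2K)\eta_0+2^{-L}$, which is at most $\epsilon\Lambda+n^{-6}$ when $C$ is large.

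It remains to show that $\xi$ is nearly integral. By the maximal form of Hoeffding's inequality, a phase skips a step with probability at most $2ne^{-L}\le\frac12$. Thus $\E u_i=0$ and $\E u_i^2\ge m\delta^2/2\ge1/(128L)$.

Let $\phi(s)=\sqrt{s(1-s)}$, so that $\phi''=-1/(4\phi^3)$. Between the old and new values of $z_i$ we have $\phi^3\le2\phi(z_i)^3$. Moreover, $\min(z_i,1-z_i)\ge\phi(z_i)^2$. By Taylor's theorem, a phase multiplies $\E\phi(z_i)$ by at most
\[
1-\frac{\gamma^2\,\E u_i^2}{16}\le1-\frac{\gamma^2}{2048L}.
\]
Therefore $\E\min(\xi_i,1-\xi_i)\le\E\phi(\xi_i)\le e^{-L}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:rounding}}\label{a:rounding}

Scale $f$ so that $\max f=1$, and let $F$ be its multilinear extension. Write $o=\one_O$, $\bar o=\one-o$, $\bar p=\one-p$ and $y=p-\frac12\one$. Then $x=\frac12\one+2y$, and
\begin{equation}\label{eq:xp}
x\bar p=\tfrac12p-2y^2,\qquad(\one-x)p=\tfrac12\bar p-2y^2 .
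\end{equation}

A \emph{linear term} is an expression $\ip{\E[c\,\nabla F(z)]}{o-x}$, where $\|c\|_\infty=O(1)$ and the law of $(c,z)$ depends on neither $f$ nor $O$. We write $\equiv$, $\preceq$ and $\succeq$ for equalities and inequalities that hold up to a linear term. In these relations we may replace $o$ by $x$ in the coefficient of a gradient, provided that the gradient is taken at a point that does not depend on $O$.

The setting is symmetric under replacing $F(z),p,x,o$ by $F(\one-z),\bar p,\one-x,\bar o$. We call this \emph{complementation}.

\subsection{The Slack of Double Greedy}

For $D\in[0,1]^n$, define
\[
X=p-pD,\qquad Y=p+\bar pD,\qquad Q=\mix YX .
\]
These are the two candidate solutions of double greedy and its modified optimum. Since $X\le Q\le Y$, the vectors
\[
w(D)=\nabla F(X)-\nabla F(Y),\qquad e(D)=\mix{\nabla F(X)-\nabla F(Q)}{\nabla F(Q)-\nabla F(Y)}
\]
are nonnegative. The \emph{slack} of a nondecreasing, piecewise linear path of vectors $D$ is
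\[
\int\ip{2y^2w(D)+\mix{\bar p}{p}\,e(D)}{dD}\ \ge0 .
\]

\begin{lemma}\label{lem:path}
At the end of any such path that starts at $0$ and depends only on $p$,
\[
F(Q)+\tfrac12\big(F(X)+F(Y)\big)+\mathrm{slack}\equiv2F(p).
\]
\end{lemma}

\begin{proof}
Along the path,
\[
dF(Q)=\ip{o\bar p\,\nabla F(X)-\bar op\,\nabla F(Y)-\mix{\bar p}{p}\,e}{dD}.
\]
Replace $o$ by $x$ in the first two terms. By \eqref{eq:xp}, they become $-\frac12dF(X)-\frac12dF(Y)-\ip{2y^2w}{dD}$. Now integrate from $D=0$, where $X=Y=Q=p$.
\end{proof}

Let $\Delta$ be the average slack of the three paths that go straight from $0$ to $d$ and then straight to $\one$, for $d\in\{\one,p,\bar p\}$. Lemma~\ref{lem:path} gives
\begin{equation}\label{eq:dg}
f(O)+\tfrac12\big(f(\emptyset)+f([n])\big)+\Delta\equiv2F(p).
\end{equation}
Our goal is to show that the sampler loses at most about $\Delta/2$ relative to $F(p)$. Each path has slack at most $3\Delta$, and $w$ is nondecreasing. Hence
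\begin{equation}\label{eq:budget}
\ip{y^2}{w(s\one)}\le\frac{3\Delta}{2(1-s)}\quad(0\le s<1),\qquad\int_0^1\|e(sd)\|_1\,ds\le48\Delta\quad(d\in\{p,\bar p\}).
\end{equation}
In particular, $w^*=w(\frac34\one)$ satisfies $\ip{y^2}{w^*}\le6\Delta$. Also, for $X\le v\le Y$, (F1) gives
\begin{equation}\label{eq:linear}
0\le F(Y)-\ip{\bar o(Y-v)}{\nabla F(Y)}-F(\mix Yv)\le\|e(D)\|_1 .
\end{equation}

Inequality \eqref{eq:linear} controls the curvature on only one side. To control the other, define the nonnegative quantity
\[
\kappa=\ip{o}{\nabla F(p)-\nabla F(\mix{p+\bar p^2/2}{p})}+\ip{\bar o}{\nabla F(\mix{p}{p-p^2/2})-\nabla F(p)} .
\]

\begin{lemma}\label{lem:kappa}
There is an absolute constant $C_0$ such that $\kappa\preceq C_0\Delta$.
\end{lemma}

\begin{proof}
For $s\in[0,1]$, let $X^+,Y^+,Q^+,e^+$ correspond to $D=s\bar p$, and let $X^-,Y^-,Q^-,e^-$ correspond to $D=sp$. Define
\begin{align*}
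\Gamma^+(s)&=F(p)+s\ip{o\bar p^2}{\nabla F(p)}-F(\mix{Y^+}{p}),\\
\Gamma^-(s)&=F(p)-s\ip{\bar op^2}{\nabla F(p)}-F(\mix{p}{X^-}).
\end{align*}
Their sum vanishes at $s=0$, is nondecreasing, and has derivative at least $\kappa/16$ for $s\ge\frac12$. So $\int_0^1(\Gamma^++\Gamma^-)\,ds\ge\kappa/128$.

Apply \eqref{eq:linear} with $v=p$ and with $v=X^+$, and then apply Lemma~\ref{lem:path} to $F(Q^+)$:
\begin{align*}
F(\mix{Y^+}p)&\ge\tfrac12\big(F(Y^+)+F(Q^+)\big)+s\ip{\bar oy\bar p}{\nabla F(Y^+)}-\|e^+\|_1\\
&\succeq F(p)+\tfrac14\big(F(Y^+)-F(X^+)\big)+s\ip{\bar oy\bar p}{\nabla F(Y^+)}-\|e^+\|_1-\tfrac32\Delta .
\end{align*}
Substitute this into $\Gamma^+$ and replace $o$ by $x$, using \eqref{eq:xp} and $(\one-x)y=\frac12y-2y^2$. The terms in $y^2$ add up to $2s\ip{y^2\bar p}{\nabla F(Y^+)-\nabla F(p)}\le0$. This gives the first line below, and complementation gives the second:
\begin{align*}
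\Gamma^+&\preceq\phantom{-}\tfrac s2\ip{p\bar p}{\nabla F(p)}+\tfrac14\big(F(X^+)-F(Y^+)\big)-\tfrac s2\ip{y\bar p}{\nabla F(Y^+)}+\|e^+\|_1+\tfrac32\Delta,\\
\Gamma^-&\preceq-\tfrac s2\ip{p\bar p}{\nabla F(p)}+\tfrac14\big(F(Y^-)-F(X^-)\big)-\tfrac s2\ip{yp}{\nabla F(X^-)}+\|e^-\|_1+\tfrac32\Delta .
\end{align*}

The two paths were chosen so that $X^+-X^-=2spy$ and $Y^--Y^+=2s\bar py$. Apart from the terms in $e^\pm$ and $\Delta$, the right-hand sides therefore sum to two Taylor remainders:
\begin{align*}
&\tfrac14\big(F(X^+)-F(X^-)-\ip{X^+-X^-}{\nabla F(X^-)}\big)\\
&\qquad+\tfrac14\big(F(Y^-)-F(Y^+)-\ip{Y^--Y^+}{\nabla F(Y^+)}\big).
\end{align*}
Using $|y_iy_j|\le\frac12(y_i^2+y_j^2)$, the first remainder is at most
\[
\int_0^1\sum_iy_i^2\sum_j|\partial_{ij}F(p-sc_\lambda)|\,d\lambda,\qquad c_\lambda=p\big((1-\lambda)p+\lambda\bar p\big).
\]
We have $\frac1{16}\one\le c_\lambda\le\frac34p$. Hence $\sum_j|\partial_{ij}F(p-sc_\lambda)|\le16\frac d{ds}\partial_iF(p-sc_\lambda)$, and the integral of this over $s\in[0,1]$ is at most $16w^*_i$. The first remainder thus integrates to at most $16\ip{y^2}{w^*}\le96\Delta$. So does the second, by complementation. By \eqref{eq:budget}, the terms in $e^\pm$ also integrate to $O(\Delta)$.
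\end{proof}

Let $\sigma=\Delta+\kappa$. For a constant $\theta\in(0,10^{-4})$, define the boxes
\begin{align*}
\Omega^+&=\big\{\mix zv:\ p+2\theta\one\le z\le p+\tfrac1{128}\one,\ \ v\in B(p,\theta/64)\big\},\\
\Omega^-&=\big\{\mix zv:\ z\in B(p,\theta/64),\ \ p-\tfrac1{128}\one\le v\le p-2\theta\one\big\}.
\end{align*}

\begin{lemma}\label{lem:region}
$F$ is $O_\theta(\sigma)$-biaffine on $\Omega^+$ and on $\Omega^-$.
\end{lemma}

\begin{proof}
By complementation, it suffices to treat $\Omega^+$. In this proof, \emph{small} means $O_\theta(\sigma)$, and \emph{nearly affine} means within a small distance of an affine function. Write $Y_s=p+s\bar p^2$.

By \eqref{eq:budget}, there are $s_1\in[\frac\theta2,\theta]$, $s_2\in[\frac18,\frac16]$ and $s_3\in[\frac25,\frac12]$ for which $\|e(s_j\bar p)\|_1$ is small. By \eqref{eq:linear}, each function $v\mapsto F(\mix{Y_{s_j}}v)$ is then nearly affine on $B(p,\theta/32)$.

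For $v$ in this ball, let $I(v)\ge0$ be the height at $s_2$ of the concave function $s\mapsto F(\mix{Y_s}v)$ above its chord on $[s_1,s_3]$. Then $I$ is nearly affine and $I(p)\le\kappa$. So $I(v)\le I(v)+I(2p-v)$ is small. The tent function in (F3) is bounded below on $[2\theta,\frac13]$ by a positive constant depending only on $\theta$. By (F2) and $\bar p^2\ge\frac1{16}\one$, the function $z\mapsto F(\mix zv)$ is nearly affine on the box $[Y_{2\theta},Y_{1/3}]$.

For the other side, define
\[
J(z)=2F(\mix zp)-F(\mix z{p+\tfrac\theta{32}\one})-F(\mix z{p-\tfrac\theta{32}\one})\ge0 .
\]
By the previous paragraph, $J$ is nearly affine on $[Y_{2\theta},Y_{1/3}]$. By the choice of $s_2$, $J(Y_{s_2})$ is small. For $z\in[Y_{2\theta},Y_{s_2}]$, the point $2Y_{s_2}-z$ lies in $[Y_{2\theta},Y_{1/3}]$, so $J(z)\le J(z)+J(2Y_{s_2}-z)$ is small. By (F2) and (F3), the function $v\mapsto F(\mix zv)$ is nearly affine on $B(p,\theta/64)$.

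Finally, $Y_{2\theta}\le p+2\theta\one$ and $Y_{s_2}\ge p+\frac1{128}\one$, so both conclusions hold throughout $\Omega^+$.
\end{proof}

\subsection{Transferring the Estimate}

Let $\tau\le\frac1{20}$ be a constant to be chosen, and set $\theta=\tau^2/64$ and $r=\theta/128$. Suppose that $U$ is simple and that $B(Up,r)$ lies in $\Omega^+$ or in $\Omega^-$. By Lemma~\ref{lem:region} and Theorem~\ref{thm:sampler} applied to $F\circ U$,
\begin{equation}\label{eq:fool}
|\E F(U\xi)-F(Up)|\le\mathcal E,\qquad\text{where }\ \mathcal E=O_\tau(\epsilon\sigma)+n^{-6}.
\end{equation}
The point $p$ lies in neither box, so we cannot take $U$ to be the identity. Instead we go through the points $\xi_t=(1-t)\xi+tp$.

\begin{lemma}\label{lem:inner}
$F(p)-\E F(\xi_\tau)\preceq\tau\sigma+\mathcal E$.
\end{lemma}

\begin{proof}
Let $v^+=\tau^2o\bar p^2$ and $v^-=\tau^2\bar op^2$. The points $\xi_\tau+v^+$ and $\xi_\tau-v^-$ are simple images of $\xi$ to which \eqref{eq:fool} applies. Using concavity, then \eqref{eq:fool}, and then the definition of $\kappa$,
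\begin{align*}
2\,\E F(\xi_\tau)&\ge\E F(\xi_\tau+v^+)+\E F(\xi_\tau-v^-)-\ip{v^+-v^-}{\E\nabla F(\xi_\tau)}\\
&\ge2F(p)-2\mathcal E-\tau^2\kappa-\ip{v^+-v^-}{\E\nabla F(\xi_\tau)-\nabla F(p)}.
\end{align*}
By \eqref{eq:xp}, replacing $o$ by $x$ turns $v^+-v^-$ into $4\tau^2y^3$, and $|4y^3|\le y^2$. Both $\xi_\tau$ and $p$ lie between the points $X$ and $Y$ for $D=(1-\tau)\one$. So after this replacement, \eqref{eq:budget} bounds the last inner product by $\tau^2\ip{y^2}{w((1-\tau)\one)}\le\frac32\tau\Delta$.
\end{proof}

\begin{lemma}\label{lem:outer}
For $0<t\le\tau$, we have $\frac d{dt}\E F(\xi_t)\preceq48\sigma+40\mathcal E/(rt)$.
\end{lemma}

\begin{proof}
The derivative equals $\E\ip{p(\one-\xi)}{\nabla F(\xi_t)}-\E\ip{\bar p\,\xi}{\nabla F(\xi_t)}$. By complementation, it suffices to show that
\begin{equation}\label{eq:half}
\E\ip{p(\one-\xi)}{\nabla F(\xi_t)}\preceq\ip{p\bar p}{\nabla F(p)}+24\sigma+20\mathcal E/(rt).
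\end{equation}

Let $\omega=\one-4x(o-x)$. This vector equals $16y^2$ on $O$ and has entries in $[1,5]$ elsewhere. Inserting the factor $\omega$ into either inner product of \eqref{eq:half} changes it by a linear term.

Let $\zeta=\mix{\xi_t}{\frac{255}{256}\xi_t}$ and $h=rt/10$. By (F1),
\[
\ip{\omega p(\one-\xi)}{\nabla F(\xi_t)}\le\ip{\omega p(\one-\xi)}{\nabla F(\zeta)}\le\frac{F(\zeta)-F\big(\zeta-h\omega p(\one-\xi)\big)}h .
\]
Both arguments of $F$ on the right are simple images of $\xi$, because $5h\le t/2$. The corresponding images of $p$ are $q=\mix p{\frac{255}{256}p}$ and $q-hb$, where $b=\omega p\bar p$. We have $\|hb\|_\infty\le r$ and $B(q,2r)\subseteq\Omega^-$. By \eqref{eq:fool}, the expectation of the right-hand side is at most
\[
\frac{F(q)-F(q-hb)}h+\frac{20\mathcal E}{rt}.
\]

Move from $q$ to $q-hb$ in two stages. First lower the coordinates outside $O$. For these, $b_j\le\frac54$, and their partial derivatives exceed those at $p$ by at most $\kappa$ in total. Then lower the coordinates in $O$. For these, $b_i\le4y_i^2$, and $\partial_iF$ stays within $w^*_i$ of $\partial_iF(p)$. Hence
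\[
\frac{F(q)-F(q-hb)}h\le\ip b{\nabla F(p)}+\tfrac54\kappa+24\Delta ,
\]
which proves \eqref{eq:half}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rounding}]
Let $t_0=n^{-4}$. The function $F$ is $1$-Lipschitz in $\ell_1$, so Theorem~\ref{thm:sampler} gives $\E|F(\xi_{t_0})-f(S)|\le2n^{-3}$. Integrate Lemma~\ref{lem:outer} from $t_0$ to $\tau$, and add Lemma~\ref{lem:inner}:
\[
F(p)-\E f(S)\preceq\big(49\tau+O_\tau(\epsilon\log n)\big)\sigma+O_\tau(n^{-3}).
\]
Choose the constant $\tau$, and then $\epsilon=\Theta(1/\log n)$, so that the coefficient of $\sigma$ is at most $1/(2+2C_0)$. Lemma~\ref{lem:kappa} gives $\sigma\preceq(1+C_0)\Delta$, so
\[
2F(p)-\Delta\preceq2\,\E f(S)+O(n^{-3}).
\]
Together with \eqref{eq:dg}, this is \eqref{eq:scheme} with $g=\E[c\,\nabla F(z)]$, where $g$ collects all the linear terms.

It remains to realize $g$ by a probe. There are $O(1)$ groups of linear terms, one for each replacement of $o$ by $x$ and each insertion of $\omega$ above. Each group is an integral over at most two real parameters and possibly an expectation over $\xi$. In each, $c$ and $z$ are explicit polynomials of bounded degree in $p$, $\xi$ and the parameters, with bounded coefficients. In particular, the factor $1/h$ in Lemma~\ref{lem:outer} multiplies no linear term.

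The probe picks a group and its parameters at random, draws $\xi$, and rescales $c$ by the appropriate constant. It then draws $R$ by including each element $i$ independently with probability $z_i$. Discretizing these choices to $O(\log n)$ bits each changes $g$ by at most $n^{-3}$ in $\ell_1$.
\end{proof}

\section{Lower Bounds}\label{a:lower}

We first show that logarithmically many bits are necessary. The proof modifies the hidden bipartition instance of \citet{FMV11}, so that it puts extra weight on pairs of elements that $\pi^t$ tends to keep together.

\begin{theorem}\label{thm:lower}
Let $n$ be large, $K\le n^{1/6}$ and $T\le\exp(n^{1/6})$. Suppose that an algorithm makes at most $\exp(n^{1/6})$ value queries in total, and that every $\pi^t$ is supported on at most $K$ sets. Then some adversary forces expected $\frac12$-regret $\Omega(T/K)$. In particular, a no-$\frac12$-regret algorithm with polynomially many queries per round needs more than $\frac16\log_2n$ bits per round.
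\end{theorem}

\begin{proof}
Identify sets with vectors in $\{\pm1\}^n$. Draw a hidden vector $o$ uniformly at random, and let $\eta=n^{-1/5}$. Suppose that the algorithm announces the sets $s^1,\dots,s^K$ with probabilities $\pi_1,\dots,\pi_K$. Define the unit vectors
\[
\varphi_i=\tfrac1{\sqrt2}\big(1,\sqrt{\pi_1}\,s_i^1,\dots,\sqrt{\pi_K}\,s_i^K\big),
\]
and let $\mu(s)=\frac1n\sum_is_i\varphi_i$ and $a(s)=\frac1n\sum_is_i$. The adversary plays $f/3$, where
\[
f(s)=(1+\eta)\big(1-a(s)^2\big)+\big(|a(os)|-\eta\big)_+^2+\tfrac13\Big(\|\mu(\one)\|^2-\|\mu(s)\|^2+\big(\|\mu(os)\|-\eta^2\big)_+^2\Big)
\]
and the norms are Euclidean. Since $\|\mu(s)\|^2-\|\mu(\one)\|^2\le2(1-|a(s)|)$, we have $0\le f\le3$.

To check submodularity, view $f$ as a function on $\mathbb R^n$ with Lipschitz gradient. Almost everywhere,
\[
\tfrac{n^2}2\,\partial_{ij}f=-(1+\eta)+\mathbb I[\,|a(os)|>\eta\,]\,o_io_j+\tfrac13\big(o_io_j\,\varphi_i^\top H\varphi_j-\varphi_i^\top\varphi_j\big).
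\]
Here $H$ is half the Hessian of $v\mapsto(\|v\|-\eta^2)_+^2$ at $\mu(os)$. Its eigenvalues lie in $[0,1]$, and $\|I-H\|\le\eta^2/\|\mu(os)\|$. If $o_i=o_j$ and $|a(os)|>\eta$, then $\|\mu(os)\|\ge\eta/\sqrt2$, so the expression is at most $-\eta+\sqrt2\eta/3<0$. In every other case it is at most $-1+\frac23<0$.

Now run the algorithm against the same functions with the two terms involving $o$ deleted. This run is independent of $o$. For a fixed $s$, Hoeffding's inequality gives $|a(os)|\le\eta^2$ and $\|\mu(os)\|\le\eta^2$, except with probability $2(K+1)\exp(-n^{1/5}/2)$. Take a union bound over all queries, all announced sets, and the vector $s=\one$ in every round. Except with probability $o(1/K)$, the real run coincides with this one, and in every round
\[
\sum_k\pi_kf(s^k)\le1+\eta+\tfrac13\|\mu(\one)\|^2-\frac1{6K},\qquad f(o)\ge2+\tfrac23\|\mu(\one)\|^2-O(\eta).
\]
The first bound uses $\|\mu(s^k)\|^2\ge\pi_k/2$ and $\sum_k\pi_k^2\ge1/K$. Since $\eta=o(1/K)$, the expected $\frac12$-regret is $\Omega(T/K)$. The last claim follows by taking $T$ to be a sufficiently large polynomial in $n$.
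\end{proof}

Finally, we prove the barrier for pseudorandom generators quoted in the introduction.

\begin{proposition}\label{prop:prg}
Let $8(b+1)\le n$. For every family $\mathcal X$ of at most $2^b$ sets, there is a submodular function with values in $[0,1]$ whose value on each member of $\mathcal X$ is at least $1/(8b+20)$ below its uniform expectation.
\end{proposition}

\begin{proof}
Keep the notation $s$ and $a(s)$ from the previous proof, and let $\beta=4(b+1)$. Define
\[
\Psi(s)=\frac1\beta\ln\sum_{s'\in\mathcal X}e^{\beta\ip{s}{s'}/n},\qquad f(s)=\frac\beta2\big(1-a(s)^2\big)+2-\Psi(s).
\]
We have $|\partial_{ij}\Psi|\le\beta/n^2$, so $f$ is submodular. Its values lie in $[0,2b+5]$. On $\mathcal X$ we have $\Psi\ge1$, and hence $f\le\frac\beta2+1$. For uniform $s$, Jensen's inequality gives $\E\Psi\le\frac b\beta+\frac\beta{2n}\le\frac12$, and $\E\,a(s)^2=\frac1n$. Thus $\E f\ge\frac\beta2+\frac54$. Dividing $f$ by $2b+5$ completes the proof.
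\end{proof}

\end{document}
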